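# The Cost of Computing Large Decay Points under a Local Small Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a gain operator on $\mathbb R^N_+$ satisfies the small gain condition on a Euclidean ball of radius $R$, then it has decay points of every norm up to $R$. We ask how large a decay point can be found by evaluating the operator. For general monotone aggregation functions we show that a randomized algorithm which finds a decay point of norm at least $R/K$, $K\ge2$, needs $2^{\Omega(N/(K^6\log^9N))}$ evaluations in the worst case, once $N/(K^6\log^9 N)$ exceeds an absolute constant. This remains true for Lipschitz continuous operators with irreducible gain matrix that satisfy the condition with margin $1/(2N)$. With this margin $2^{O(N/K^2)}N^{O(1)}$ evaluations suffice. Thus an algorithm with polynomially many evaluations can miss the available norm by a factor $N^{1/6-o(1)}$. Corresponding bounds are given for all $p$-norms, $1\le p<\infty$.

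**Keywords:** decay point, monotone operator, small gain condition, homotopy algorithm, oracle complexity

Small gain theorems reduce the stability analysis of a network of $N$ input-to-state stable systems to the study of a monotone operator $\Gamma_\mu$ on the positive orthant [7, 8]. In the local theory a single point of the orthant suffices. A *decay point*, that is, a point with $\Gamma_\mu(w)\ll w$, whose iterates tend to zero yields a local ISS Lyapunov function for the network. The guaranteed region of stability grows with $w$ [6, 11], so one wants decay points that are large.

For linear gains with summation this is an eigenvalue problem, and for maximization there is a formula of Karafyllis and Jiang [13]. For general aggregation functions, homotopy algorithms were proposed by Rüffer and Wirth [18] and by Geiselhart and Wirth [11]. Both use the operator only through its values. Both aim at a prescribed norm, the 1-norm in [18] and the Euclidean norm in [11], and they search a ball of comparable radius.

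These methods were originally designed for Brouwer fixed points, which may require exponentially many evaluations [12]. The present problem looks much easier. The operator is monotone, only an inequality has to be solved, and in practice half or even a hundredth of the prescribed norm may be acceptable. This suggests the following question.

*Suppose the small gain condition holds on the ball of radius $R$. Can a decay point whose norm is a fixed fraction of $R$ be found with polynomially many evaluations?*

We show that the answer is no for general aggregation functions, and that the unavoidable loss is a power of the dimension. Let $Q$ be the worst-case number of evaluations needed to reach the Euclidean norm $R/K$, $K\geq2$, with probability $2/3$, when the condition holds on the ball with margin $1/(2N)$. Then, for an absolute constant $c>0$,

$$\Big\lfloor\frac{cN}{K^6\log^9N}\Big\rfloor\le\log Q\le\frac{4N}{K^2}+4\log N+4,$$

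provided the left-hand side is at least 2. The lower bound is the main result. It is not caused by operators that barely satisfy the small gain condition: at the price of a smaller $c$, the condition may be required of any fixed multiple of $\Gamma_\mu$.

We are not aware of a published lower bound for decay points. The closest results concern Tarski fixed points of monotone maps on the grid $\{1,\dots,n\}^k$. There plain iteration needs $O(nk)$ evaluations, and a lower bound of $(\log n)^{\Omega(\log k)}$ was recently obtained in [5], see also [1]. Another classical observation is that monotonicity imposes no restriction on an unordered hypersurface, so that arbitrary dynamics can be placed there [19]. This helps only when $K$ is close to 1. For large $K$ the spheres with radii between $R/K$ and $R$ are tied together by monotonicity, and the decay points on all of them must be hidden at once.

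Our construction hides an exponentially long chain, as in [12]. Its members are represented by nearly disjoint sets, in the spirit of the codes in [17], and the final simulation argument is the usual one for such chains, cf. [4]. The main work is to treat points that are spread thinly over many members of the chain. For this we use a monotone rule which selects a few interior points of a weight distribution. It combines the binary decomposition of [10] with a recursion on depths that is familiar from the interior point problem [3]. The upper bound is elementary. It applies the projected iteration of [14, 15] to starting points supported on small blocks of coordinates, as is done for diameters in [2].

The lower bound is asymptotic, and it concerns evaluations of an otherwise unknown operator. It makes no claim about explicitly given sums of gains, or about operators that satisfy the small gain condition globally.

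Section 1 fixes the notation and the model of computation. Section 2 recalls what a local small gain condition provides. Section 3 contains the construction, the main theorem and the upper bound. Three examples are discussed in Section 4.

## 1 Preliminaries

### 1.1 Notation and conventions

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$, and $\log$ is the logarithm to base 2. For vectors, $v\le w$ and $v\ll w$ mean $v_i\le w_i$, respectively $v_i<w_i$, for all $i$. Maxima, positive parts and powers of vectors are taken componentwise. A maximum over the empty set is 0. The vector of ones is $e$, and $1_S$ is the indicator vector of $S\subset[N]$. For $1\le p<\infty$ let

$$B_p(R)=\{s\in\mathbb R^N_+:\|s\|_p\le R\}.$$

For a weight $\nu:[M]\to\mathbb R_+$ and $I\subset[M]$ we put $\nu(I)=\sum_{v\in I}\nu(v)$.

### 1.2 Gain operators

A *monotone aggregation function* is a continuous function $\mu_i:\mathbb R^N_+\to\mathbb R_+$ that vanishes exactly at 0, tends to infinity as $\|s\|\to\infty$, and satisfies $\mu_i(s)<\mu_i(t)$ for $s\ll t$. A gain matrix $\Gamma=(\gamma_{ij})$ has entries that are zero or of class $\mathcal K_\infty$. Together they define the *gain operator*

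$$\Gamma_\mu(s)_i=\mu_i\big(\gamma_{i1}(s_1),\dots,\gamma_{iN}(s_N)\big).$$

It is continuous and monotone, and $\Gamma_\mu(0)=0$. The matrix $\Gamma$ is *irreducible* if the directed graph of its nonzero entries is strongly connected.

### 1.3 Algorithms

An algorithm knows the parameters of the problem and the class to which $\Gamma_\mu$ belongs. In one *evaluation* it chooses any $s\in\mathbb R^N_+$ and receives the exact vector $\Gamma_\mu(s)$. The choice may depend on earlier answers and on random bits. All other computations are free. A bound on the number of evaluations refers to every run.

## 2 Local small gain conditions and decay points

**Definition 2.1.** A gain operator satisfies the *small gain condition on $B_p(R)$ with margin* $\eta\ge0$, if

$$\Gamma_\mu(s)+\eta\|s\|_p\,e\not\ge s\qquad\text{for all }s\in B_p(R)\setminus\{0\}.$$

If no margin is mentioned, then $\eta=0$.

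The following facts are known, cf. [7, Proposition 5.3] and [18, Theorem 1]. We recall the argument to keep track of the margin.

**Lemma 2.2.** *Let $\Gamma_\mu$ satisfy the small gain condition on $B_p(R)$ with margin $\eta$.*

1. *For every $r\in(0,R]$ there is a $w$ with $\|w\|_p=r$ and $\Gamma_\mu(w)+\eta re\ll w$.*
2. *If $w\in B_p(R)$ and $\Gamma_\mu(w)\le w$, then $\Gamma_\mu^k(w)\to0$.*

**Proof.** (1) Radial projection identifies $\{s\geq0:\|s\|_p=r\}$ with a simplex. The relatively open sets $\{s:\Gamma_\mu(s)_i+\eta r<s_i\}$ cover it, and the $i$-th set misses the facet $s_i=0$. By the open version of the Knaster–Kuratowski–Mazurkiewicz lemma [16], a cover with these properties has a common point.

(2) The iterates decrease to a fixed point in the ball, which must be 0. ∎

So, for an irreducible gain matrix, every decay point in the ball can be used in the local small gain theorem [6, Theorem 5.5], and such points exist with every norm up to $R$. It only remains to find one.

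## 3 Bounds for the computation of a decay point

Throughout Sections 3.1–3.3 we fix $p\ge1$, $K\ge2$, $\lambda\ge2$ and $N\geq2$ such that

$$h:=\Big\lfloor\frac{10^{-15}N}{\lambda^{2p}K^{3p}\log^9N}\Big\rfloor\ge1.\tag{1}$$

Put $M=2^h$ and $\ell=\lfloor\log N\rfloor+1$. Then $h\le N$, $N+1\le2^\ell$ and $\ell\le2\log N$.

The operator will be built from random sets $S_1,\dots,S_M\subset[N]$ by three rules.

- A point with much mass outside the union of a few sets activates $S_1$.
- A point with much mass on $S_{v-1}$ activates $S_v$.
- A point whose mass is spread over many sets activates some set between them.

A large decay point must then carry mass on $S_M$. The third rule has to activate only a few sets, since otherwise the first rule would close a loop and violate the small gain condition. We begin with this rule.

### 3.1 Pairs of adjacent intervals

**Lemma 3.1.** *There is a set $\mathcal P$ of pairs $(I,J)$ of nonempty intervals of $[M]$, with $\max I+1=\min J$, such that the following holds for every weight $\nu:[M]\to\mathbb R_+$ and every $\tau>0$.*

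1. *At most $6\ell\,\nu([M])/\tau$ pairs in $\mathcal P$ satisfy $\min\{\nu(I),\nu(J)\}\ge\tau$.*
2. *If $\nu([M])\ge(2\ell+2)\tau$, then there is such a pair, or there is a $v$ with $\nu(v)\ge\tau$.*

**Proof.** Repeated bisection of $[M]$ gives the binary tree of dyadic intervals, with depths $0,\dots,h$. An interval $U$ of depth $t\ge1$ has *type* $j$ if $2^j$ is the largest power of two dividing $t$. There are at most $\ell$ types.

Let $\widehat U$ be the ancestor of $U$ at depth $t-2^j$. Let $U^-$ and $U^+$ be the parts of $\widehat U$ to the left and to the right of $U$. The set $\mathcal P$ consists of all pairs $(U^-,U)$ and $(U,U^+)$ whose members are nonempty. Call a set *heavy* if its weight is at least $\tau$.

(1) It suffices to show that for each $j$ there are at most $3\nu([M])/\tau$ intervals $U$ of type $j$ for which $U$ and $\widehat U\setminus U$ are both heavy. We may assume that $[M]$ is heavy.

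The heavy dyadic intervals with depth divisible by $2^j$ form a rooted tree under inclusion. In this tree the parent of a node $U$ of type $j$ is $\widehat U$. The leaves are disjoint, so there are at most $\nu([M])/\tau$ of them. In any rooted tree the number of nodes that have a sibling is at most twice the number of leaves.

Now let $U\ne V$ be nodes of type $j$ without siblings. Their parents are distinct, hence disjoint or strictly nested. If $\widehat V\subsetneq\widehat U$, then $\widehat V\subset U$, because $U$ is the only child of $\widehat U$. In all cases $\widehat U\setminus U$ and $\widehat V\setminus V$ are disjoint. So at most $\nu([M])/\tau$ of these differences are heavy, and the claim follows.

(2) Let $U_0$ be a minimal heavy dyadic interval. If it is a singleton, we are done. Otherwise neither of its halves is heavy, so $\nu(U_0)<2\tau$.

Put $U_{i+1}=\widehat{U_i}$. Each step deletes a digit 1 from the binary expansion of the depth, so the root is reached after at most $\ell$ steps. Thus $[M]\setminus U_0$, which has weight greater than $2\ell\tau$, is the union of at most $2\ell$ intervals $U_i^\pm$. One of them is heavy, and so is $U_i\supset U_0$. ∎

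### 3.2 Random sets

Define the integers

$$a=\lceil K^p\rceil,\qquad q=\lceil\lambda^p\rceil,\qquad n=220\,a\ell^3,\qquad d=6h,$$

$$\theta=2dn,\qquad L=3q\theta,\qquad r=10\,\ell\theta,\qquad\rho=ar.$$

Here $L$ is the size of the sets, and $n$ will bound the number of active sets. The thresholds for detecting and for activating a set are $d$ and $\theta$. The inner and outer radii are $r$ and $\rho$.

We have $2nL^2=2592\,q^2n^3h^2$, $q\le2\lambda^p$ and $n\le3520K^p\log^3N$. So (1) gives the first of the relations

$$2nL^2\le hN,\qquad 2\rho\le nL\le N/2,\qquad n=22\,\ell^2\rho/\theta.\tag{2}$$

The others follow from the definitions and from $L\ge h$.

Let $S_1,\dots,S_M$ be independent, uniformly distributed $L$-element subsets of $[N]$. For $A\subset[M]$ put $S(A)=\bigcup_{v\in A}S_v$. For $x\in\mathbb R^N_+$ and $v\in[M]$ define

$$\omega_v(x)=\sum_{i\in S_v}\min\{x_i,1\},\qquad \nu_x(v)=(\omega_v(x)-d)_+,\qquad\bar\nu_x(v)=(\omega_v(x)-5h)_+.$$

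These quantities are nondecreasing in $x$. Moreover $\nu_x\le\bar\nu_x$, and $\bar\nu_x(v)\ge1$ whenever $\omega_v(x)\ge d$.

**Lemma 3.2.** *Let $x\in B_1(2nL)$ be fixed. For $v\in[M]$, $V\subset[M]$ and $t\ge0$,*

$$\mathbb P\big(\bar\nu_x(v)>0\big)\le M^{-3},\qquad\mathbb P\big(\bar\nu_x(V)\ge t\big)\le2^{1-t}.$$

**Proof.** Put $y_i=\min\{x_i,1\}$, so that $2^{y_i}\le1+y_i$. A fixed set of $k$ indices is contained in $S_v$ with probability at most $(L/N)^k$. Expanding the product and using (2) we get

$$\mathbb E\,2^{\omega_v(x)}\le\mathbb E\prod_{i\in S_v}(1+y_i)\le\prod_{i=1}^N\Big(1+\frac{Ly_i}N\Big)\le\exp(h)\le4^h.$$

Hence $\mathbb E\,2^{\omega_v(x)-5h}\le M^{-3}$, and Markov's inequality gives the first bound. It also follows that $\mathbb E\,2^{\bar\nu_x(v)}\le1+M^{-3}$. By independence $\mathbb E\,2^{\bar\nu_x(V)}\le(1+M^{-3})^M\le2$, which gives the second bound. ∎

**Definition 3.3.** The family $(S_v)$ is *regular*, if

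- (R1) $\bar\nu_x([M])\le3\ell\rho$ for all $x\in B_1(2\rho)$;
- (R2) for every $A\subset[M]$ with $|A|\le n$, the point $y^A=1_{S(A)}+e/N$ satisfies $\bar\nu_{y^A}([M]\setminus A)<\theta$.

**Lemma 3.4.** *The family $(S_v)$ is regular with probability at least $1/2$.*

**Proof.** It suffices to check (R1) on the polytope $[0,1]^N\cap B_1(2\rho)$. There $\bar\nu_x([M])$ is convex in $x$, so its maximum is attained at a vertex. Since $2\rho$ is an integer, the vertices are the indicator vectors of sets with at most $2\rho$ elements. Their number is at most $(N+1)^{2\rho}\le2^{2\ell\rho}$. By Lemma 3.2, (R1) fails with probability at most $2^{1-\ell\rho}\le1/4$.

For (R2) fix $A$ and condition on the sets $S_v$, $v\in A$. This fixes $y^A$, and $\|y^A\|_1\le nL+1\le2nL$. The remaining sets are independent of $y^A$, so the required inequality fails with probability at most $2^{1-\theta}$. There are at most $(M+1)^n\le2^{2hn}$ choices of $A$, and $\theta=12hn$. Thus (R2) fails with probability at most $1/4$. ∎

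### 3.3 The gain operator and the lower bound

The mass of $x$ that is not accounted for by a few of the sets is measured by

$$D(x)=\min_{A\subset[M]}\Big(\|(x-1_{S(A)})_+\|_1+d|A|\Big).$$

The function $D$ is nondecreasing and 1-Lipschitz for $\|\cdot\|_1$, and $D(0)=0$. The identity

$$\|(x-1_{S(A)})_+\|_1=\|x\|_1-\sum_{i\in S(A)}\min\{x_i,1\}$$

has two consequences. First, the last sum is at most $\sum_{v\in A}\omega_v(x)$, so

$$D(x)\ge\|x\|_1-\nu_x([M]).\tag{3}$$

Second, deleting $v$ from $A$ increases the norm by at most $\omega_v(x)$ and decreases $d|A|$ by $d$. Hence

$$\text{the minimum defining }D(x)\text{ is attained by some }A\subset\{v:\nu_x(v)>0\}.\tag{4}$$

Let $\chi(t)=\min\{1,(t/\theta-1)_+\}$. This function is 0 for $t\le\theta$ and 1 for $t\ge2\theta$. The three rules are expressed by $g_1(x)=\chi(D(x))$ and, for $2\le v\le M$,

$$g_v(x)=\max\Big\{\chi\big(\nu_x(v-1)\big),\ \max_{(I,J)\in\mathcal P,\ \min J=v}\chi\big(\min\{\nu_x(I),\nu_x(J)\}\big)\Big\}.$$

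Finally define $G:\mathbb R^N_+\to\mathbb R^N_+$ and $\mu=(\mu_1,\dots,\mu_N)$ by

$$G_i(x)=\max\Big\{2q(\|x\|_1-\rho)_+,\ \max_{v:\,i\in S_v}g_v(x)\Big\}+\frac{\|x\|_1}{N^2},\qquad\mu_i(s)=\frac{G_i(s^p)^{1/p}}{\lambda}.\tag{5}$$

We take $\gamma_{ij}=\mathrm{id}$ for all $i,j$. Then $\Gamma$ is irreducible and $\Gamma_\mu(s)=\lambda^{-1}G(s^p)^{1/p}$. Note that for $\|x\|_1\ge2\rho$ the first term in the maximum in (5) is at least 1, so that $G(x)$ does not depend on the sets.

**Lemma 3.5.** *Each $\mu_i$ is a monotone aggregation function. If $(S_v)$ is regular, then $|\mu_i(s)-\mu_i(s')|\le N^3\|s-s'\|_p$ for all $s,s'\in\mathbb R^N_+$.*

**Proof.** The maximum in (5) is continuous, nondecreasing and zero at the origin. The last term of $G_i$ provides positivity, strict increase and unboundedness.

Let the family be regular and let $x\in B_1(2\rho)$. By (R1), at most $3\ell\rho$ indices satisfy $\omega_v(x)\ge d$. For all other $v$, the function $x'\mapsto\nu_{x'}(v)$ vanishes near $x$. So each function $x\mapsto\nu_x(I)$ is locally $3\ell\rho$-Lipschitz for $\|\cdot\|_1$ on the convex set $B_1(2\rho)$, and hence $3\ell\rho$-Lipschitz there.

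Consequently each $g_v$ is $n$-Lipschitz on $B_1(2\rho)$. Outside this set only the first term of the maximum in (5) matters. Since $\max\{2q,n\}+1\le N$, the function $G_i$ is $N$-Lipschitz on the orthant.

Along a segment $s(t)$ that avoids 0, Hölder's inequality gives $\|\frac{d}{dt}s^p\|_1\le p\|s\|_p^{p-1}\|\dot s\|_p$. From $G_i(s^p)\ge N^{-2}\|s\|_p^p$ we obtain $G_i(s^p)^{1/p-1}\le N^2\|s\|_p^{1-p}$. By the chain rule $|\frac d{dt}\mu_i(s)|\le N^3\|\dot s\|_p$ almost everywhere. The remaining segments are covered by continuity. ∎

Next we verify the small gain condition. The idea is that only a few sets are active, and that the first of them cannot be activated by the others.

**Proposition 3.6.** *If $(S_v)$ is regular, then $G(x)\not\ge x$ for all $x\in B_1(\rho)\setminus\{0\}$.*

**Proof.** Assume $x\le G(x)$ with $0<\|x\|_1\le\rho$, and let $A=\{v:g_v(x)>0\}$. If $A$ is empty, then $\|G(x)\|_1=\|x\|_1/N<\|x\|_1$, which is impossible. So $A\neq\emptyset$.

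At most $\nu_x([M])/\theta$ indices have $\nu_x(v-1)>\theta$. Together with Lemma 3.1(1), (R1) and (2) this gives

$$|A|\le1+(1+6\ell)\frac{3\ell\rho}\theta\le\frac{22\,\ell^2\rho}\theta=n.$$

Since $g_v\le1$ and $\rho\le N$, formula (5) shows that

$$x\le G(x)\le1_{S(A)}+e/N=y^A.$$

Let $v_0=\min A$. We distinguish two cases.

*Case $v_0=1$.* Then $D(x)>\theta$. But using $A$ in the definition of $D$ gives $D(x)\le1+dn\le\theta$.

*Case $v_0>1$.* Then either $\nu_x(v_0-1)>\theta$, or $\nu_x(I)>\theta$ for an interval $I$ with $\max I=v_0-1$. None of the indices below $v_0$ belongs to $A$. Therefore

$$\theta<\nu_x([M]\setminus A)\le\bar\nu_{y^A}([M]\setminus A),$$

contrary to (R2). ∎

The next proposition locates the large decay points.

**Proposition 3.7.** *If $G(x)\le qx$ and $\|x\|_1\ge r$, then $\|x\|_1<2\rho$ and $\nu_x(M)>0$.*

**Proof.** If $\|x\|_1\ge2\rho$, then $G_i(x)>q\|x\|_1\ge qx_i$ for all $i$, which is excluded.

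If $g_v(x)=1$, then $x\ge1_{S_v}/q$, and so $\nu_x(v)\ge L/q-d\ge2\theta$. If $\nu_x(v)\ge2\theta$ and $v<M$, then $g_{v+1}(x)=1$. By induction it therefore suffices to find one index $v$ with $g_v(x)=1$ or $\nu_x(v)\ge2\theta$.

If $D(x)\ge2\theta$, we take $v=1$. Otherwise (3) gives

$$\nu_x([M])>(10\ell-2)\theta\ge(2\ell+2)\,2\theta.$$

Apply Lemma 3.1(2) with $\tau=2\theta$. It yields an index with $\nu_x(v)\ge2\theta$, or a pair $(I,J)\in\mathcal P$ with $\min\{\nu_x(I),\nu_x(J)\}\geq2\theta$. In the second case $g_{\min J}(x)=1$. ∎

It remains to show that an evaluation reveals at most the next set of the chain. For $t\in[M]$ let $G^{(t)}$ be defined like $G$, with $S_v$ replaced by the empty set for all $v>t$. This map depends only on $S_1,\dots,S_t$.

**Proposition 3.8.** *If $\|x\|_1\ge2\rho$, or if $\nu_x(v)=0$ for all $v\ge t$, then $G(x)=G^{(t)}(x)$.*

**Proof.** The first case was noted after (5). In the second case the replacement does not change the weight $\nu_x$. By (4), applied to both families, it does not change $D(x)$ either. Hence all $g_v(x)$ are unchanged.

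For $v>t$ we have $\nu_x(v-1)=0$, and $\nu_x(J)=0$ whenever $\min J=v$. So $g_v(x)=0$, and the set $S_v$ does not contribute to (5). ∎

We can now prove the main result.

**Theorem 3.9.** *Let $1\le p<\infty$, $K\ge2$, $\lambda\ge2$, $R>0$ and $N\ge2$, and assume that the integer $h$ in (1) is positive. Then there is a probability distribution on a finite set of gain operators on $\mathbb R^N_+$ with the following properties.*

1. *For each of these operators all gains are the identity, and the aggregation functions are $N^3$-Lipschitz for $\|\cdot\|_p$.*
2. *For each of them, $\lambda\Gamma_\mu$ satisfies the small gain condition on $B_p(R)$, and $\Gamma_\mu$ satisfies it with margin $\frac12N^{-2/p}$.*
3. *A randomized algorithm that makes fewer than $2^h$ evaluations returns a point $w\in\mathbb R^N_+$ with*
$$\Gamma_\mu(w)\le w,\qquad\|w\|_p\ge R/K$$
*with probability at most $2^{1-h}$.*

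**Proof.** The rescaling $\Gamma_\mu\mapsto\beta\,\Gamma_\mu(\cdot/\beta)$, $\beta>0$, multiplies all radii by $\beta$ and preserves Lipschitz constants and margins. So we may assume $R^p=\rho$. We take the operator defined by (5), conditioned on the family $(S_v)$ being regular. Then (1) holds by Lemma 3.5.

(2) Let $s\in B_p(R)\setminus\{0\}$. By Proposition 3.6, applied to $x=s^p$, there is an index $i$ with

$$s_i>\lambda\Gamma_\mu(s)_i\ge N^{-2/p}\|s\|_p.$$

This is the first claim. As $\lambda\geq2$, it also gives $s_i-\Gamma_\mu(s)_i>s_i/2>\frac12N^{-2/p}\|s\|_p$.

(3) Evaluating $\Gamma_\mu$ at $s$ is equivalent to evaluating $G$ at $x=s^p$, and we work in the variable $x$. A successful output satisfies $G(x)\le\lambda^px\le qx$ and $\|x\|_1\ge\rho/K^p\ge r$. So Proposition 3.7 applies to it.

Fix the random bits of the algorithm. We may assume that it makes exactly $M-1$ evaluations and is defined for every sequence of answers. For the moment we do not condition on regularity.

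Consider the *simulated run*, in which the $t$-th evaluation is answered by $G^{(t)}$. Let $x^1,\dots,x^{M-1}$ be its evaluation points and $x^M$ its output. Then $x^t$ is a function of $S_1,\dots,S_{t-1}$, and hence independent of $S_v$ for $v\ge t$. By Lemma 3.2 and (2), for all $t\le v$,

$$\mathbb P\big(\|x^t\|_1<2\rho\ \text{ and }\ \nu_{x^t}(v)>0\big)\le M^{-3}.$$

There are at most $M^2$ such events, so with probability at least $1-1/M$ none of them occurs. In that case Proposition 3.8 shows, by induction on $t$, that the true run coincides with the simulated run. Its output satisfies $\|x^M\|_1\ge2\rho$ or $\nu_{x^M}(M)=0$. By Proposition 3.7 it is not successful.

Thus the probability of success is at most $1/M$. By Lemma 3.4, conditioning on regularity at most doubles it. Averaging over the random bits completes the proof. ∎

**Remark 3.10.** (i) The decay sets of these operators are not thin. Let $\eta=\frac12N^{-2/p}$. By Lemma 2.2 there is a $w$ of norm $R$ with $\Gamma_\mu(w)+\eta Re\ll w$. By monotonicity the whole cube $[w-\eta Re,w]$ consists of decay points. The same lemma, applied to $\lambda\Gamma_\mu$, gives a point $w'$ of norm $R$ with $\Gamma_\mu(w')\ll w'/\lambda$.

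(ii) Diagonal gains can be avoided. The operator $(s,s')\mapsto(\Gamma_\mu(s'),s)$ on $\mathbb R^{2N}_+$ has an irreducible gain matrix with zero diagonal. It satisfies the small gain condition on $B_p(R)$, because $s'\le s\le\Gamma_\mu(s')$ forces $s'=0$ and then $s=0$. At a decay point we have $\Gamma_\mu(s')\le s\le s'$, and $s'$ has at least half the norm of $(s,s')$. So the bound in Theorem 3.9(3) holds for its decay points of norm at least $2R/K$.

### 3.4 An upper bound

The following algorithm guesses a small part of a large decay point and completes it by iteration.

**Proposition 3.11.** *Let $1\le p<\infty$, $K\ge2$, $\eta>0$ and $m=\lceil2N/K^p\rceil$. Assume that there is a $w$ with $\|w\|_p=R$ and $\Gamma_\mu(w)+\eta Re\le w$. Given $R$ and $\eta$, a decay point $s$ with $R/K\le\|s\|_p\le R$ can be found deterministically with at most $N4^m(N/\eta+1)$ evaluations.*

**Proof.** Put $u=R^p/(2N)$ and note that $m\le N$. As starting points we use all $b=(uz)^{1/p}$, where $z$ is a nonnegative integer vector with sum $m$ that is supported on $m$ cyclically consecutive indices. There are at most $N\binom{2m-1}m\le N4^m$ of them, and each has $\|b\|_p\ge R/K$.

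One of them lies below $w$. Indeed, the integers $\lfloor w_i^p/u\rfloor$ have sum at least $N$. By averaging, their sum over some $m$ cyclically consecutive indices is at least $m$.

From each starting point we iterate

$$s^0=b,\qquad s^{k+1}=\max\{s^k,\ \Gamma_\mu(s^k)+\eta Re\}.$$

The run is abandoned when $\|s^k\|_p>R$. Otherwise $\Gamma_\mu(s^k)$ is evaluated, and the algorithm stops if $s^k$ is a decay point.

If $s^k$ is not a decay point, some component grows by at least $\eta R$. Since $\|s\|_1\le NR$ on the ball, a run takes at most $N/\eta+1$ evaluations. If $b\le w$, then all iterates stay below $w$. This run is never abandoned, so it ends at a decay point $s\ge b$. ∎

Consider all gain operators that satisfy the small gain condition on $B_p(R)$ with margin $\frac12N^{-2/p}$. Let $Q_p(N,K)$ be the least number of evaluations with which a randomized algorithm finds, for each of them and with probability at least $2/3$, a decay point of norm at least $R/K$.

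**Corollary 3.12.** *For $1\le p<\infty$ and $K\ge2$,*

$$\Big\lfloor\frac{10^{-15}N}{4^pK^{3p}\log^9N}\Big\rfloor\le\log Q_p(N,K)\le\frac{4N}{K^p}+4\log N+4,$$

*where the lower bound is asserted when it is at least 2. In particular, for fixed $p$ and $N\to\infty$:*

1. *If $K=N^{o(1)}$, then $Q_p(N,K)=2^{N^{1-o(1)}}$.*
2. *If $K\le N^{1/(3p)-\delta}$ for a fixed $\delta>0$, then $Q_p(N,K)\ge2^{N^{3p\delta-o(1)}}$.*
3. *If $K\ge(N/\log N)^{1/p}$, then $Q_p(N,K)$ is bounded by a polynomial in $N$.*

**Proof.** The lower bound is Theorem 3.9 with $\lambda=2$. For the upper bound combine Lemma 2.2(1) with Proposition 3.11, and use $N/\eta+1\le3N^3$. ∎

## 4 Examples

### 4.1 Homotopy algorithms

The simplicial fixed point algorithm of [11] is given a target norm $r_0$. With the design variables recommended there, it follows a path within the Euclidean ball of radius $2r_0+2$. Its convergence theorem is stated under the global small gain condition, but it is remarked in [11] that only a neighborhood of this ball matters.

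Let $r_0\ge2$ and apply Theorem 3.9 with $p=2$, $R=4r_0$ and $K=8$. The resulting operators are irreducible and satisfy the small gain condition well beyond the region of the path. Nevertheless, for large $N$, reaching even the norm $r_0/2$ takes $2^{\Omega(N/\log^9N)}$ evaluations on some of them. No choice of triangulation, starting point or refinement rule can avoid this. The case $p=1$ gives the same conclusion for the algorithm of [18].

### 4.2 Invariant boxes of a cooperative system

For an operator from Theorem 3.9 consider the cooperative system

$$\dot x=-x+\Gamma_\mu(x),\qquad x\in\mathbb R^N_+.$$

A box $[0,w]$ is forward invariant if and only if $\Gamma_\mu(w)\le w$. Such boxes are the sublevel sets of max-separable Lyapunov functions [9].

By Lemma 2.2 there is an invariant box with $\|w\|_p=R$. It lies in the domain of attraction of the origin, because the solution starting in $w$ decreases to an equilibrium in $B_p(R)$. Yet an algorithm with fewer than $2^h$ evaluations of the vector field finds an invariant box with $\|w\|_p\ge R/K$ with probability at most $2^{1-h}$. So the obstruction applies to every method that certifies stability by means of such a box.

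### 4.3 A single hidden order interval

Proposition 3.11 uses only the existence of one large decay point. Under this weaker hypothesis its exponent $N/K^p$ has the optimal order, even if the iterates of that point tend to zero.

**Proposition 4.1.** *Let $1\le p<\infty$, $K\ge2$, $R>0$ and $N\ge2$. There is a distribution on gain operators, each of which has a point $w$ with*

$$\|w\|_p=R,\qquad\Gamma_\mu(w)+\tfrac12N^{-2/p}Re\le w,\qquad\Gamma_\mu^k(w)\to0,$$

*such that an algorithm with fewer than $Q$ evaluations finds a decay point of norm at least $R/K$ with probability at most $2Q\exp(2-N/(16K^p))$.*

**Proof.** We may assume $R^p=N/2$. In this proof let $r=N/(4K^p)$. Let $S$ be a uniformly random subset of $[N]$, and put $E(x)=\|(x-1_S)_+\|_1$. Define

$$G(x)=\Big(2^{p+1}(\|x\|_1-r)_+\min\{1,(E(x)-1)_+\}+N^{-2}\|x\|_1\Big)e$$

and $\Gamma_\mu(s)=\frac12G(s^p)^{1/p}$. As in Lemma 3.5, this is a gain operator.

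Suppose $|S|\ge N/2$. Choose $t\in[\frac12,1]$ such that $y=t\max\{1_S,e/N\}$ has $\|y\|_1=N/2$, and put $w=y^{1/p}$. On $[0,y]$ we have $E\le1$, so $\Gamma_\mu(s)=\frac12N^{-2/p}\|s\|_p\,e$ on $[0,w]$. From $y\geq e/(2N)$ we get $w\ge N^{-2/p}Re$, and thus $\Gamma_\mu(w)\le w/2$. Hence $w$ has the stated properties.

For $\xi\ge0$ one has

$$\tfrac12\big(\exp(-\xi)+\exp(-(\xi-1)_+)\big)\le\exp(-\xi/4).$$

For $\xi\le1$ this follows from $\exp(-\xi)\le1-\xi/2$. For $\xi>1$ the left-hand side is its value at 1 multiplied by $\exp(1-\xi)$. By independence of the indices, $\mathbb E\exp(-E(x))\le\exp(-\|x\|_1/4)$. So a fixed $x$ with $\|x\|_1\ge r$ has $E(x)<2$ with probability at most $\exp(2-r/4)$.

Let $G^*$ be obtained from $G$ by replacing the minimum by 1. It does not depend on $S$. We have $G(x)=G^*(x)$ unless $\|x\|_1\geq r$ and $E(x)<2$. Moreover $G^*(x)\gg2^px$ for $\|x\|_1\ge2r=(R/K)^p$.

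Fix the random bits and run the algorithm with $G^*$. With probability at least $1-Q\exp(2-r/4)$, the maps $G$ and $G^*$ agree at all evaluation points and at the output. Then the true run is the same and is not successful. Conditioning on $|S|\ge N/2$ at most doubles the probability of success. ∎

This simple way of hiding a decay point does not work under the hypothesis of Theorem 3.9. The operators here violate the small gain condition at many points of the ball, and the long chain of Section 3 serves to remove all such points.

## 5 Conclusions

A small gain condition on a ball guarantees large decay points, but it does not make them accessible by evaluations of the operator. For general aggregation functions and the Euclidean norm, reaching a fixed fraction of the radius takes $2^{N^{1-o(1)}}$ evaluations in the worst case. With margin $1/(2N)$, the smallest loss compatible with polynomially many evaluations lies between $N^{1/6-o(1)}$ and $\sqrt{N/\log N}$.

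We have not determined the exact exponent. By Proposition 4.1, an algorithm with a loss $o(\sqrt{N/\log N})$ would have to use the small gain condition outside the order interval of a single decay point. It also remains open whether a comparable loss is unavoidable for explicitly given sums of gains under a standard complexity assumption.

## References

[1] E. Batziou, J. Fearnley, A. Hollender, R. Savani. No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail. arXiv:2611.27977, 2026.

[2] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48:63–105, 2001.

[3] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. In *Proc. 56th FOCS*, 2015.

[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184:71–120, 2020.

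[5] X. Chen, R. Gao, Y. Li, A. Rubinstein, M. Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

[6] S. N. Dashkovskiy, B. S. Rüffer. Local ISS of large-scale interconnections and estimates for stability regions. *Systems Control Lett.* 59:241–247, 2010.

[7] S. Dashkovskiy, B. S. Rüffer, F. R. Wirth. An ISS small gain theorem for general networks. *Math. Control Signals Systems* 19:93–122, 2007.

[8] S. N. Dashkovskiy, B. S. Rüffer, F. R. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. *SIAM J. Control Optim.* 48:4089–4118, 2010.

[9] G. Dirr, H. Ito, A. Rantzer, B. S. Rüffer. Separable Lyapunov functions for monotone systems: constructions and limitations. *Discrete Contin. Dyn. Syst. Ser. B* 20:2497–2526, 2015.

[10] P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24:327–336, 1994.

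[11] R. Geiselhart, F. Wirth. Numerical construction of LISS Lyapunov functions under a small gain condition. *Math. Control Signals Systems* 24:3–32, 2012. arXiv:1105.1922.

[12] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5:379–416, 1989.

[13] I. Karafyllis, Z.-P. Jiang. A vector small-gain theorem for general non-linear control systems. *IMA J. Math. Control Inform.* 28:309–344, 2011.

[14] C. Kawan. The small-gain condition for infinite networks modeled on $\ell^\infty$-spaces. arXiv:2503.03925, 2025.

[15] C. Kawan, M. Zamani. A small-gain theory for infinite networks via infinite-dimensional gain operators. arXiv:2112.05809, 2021.

[16] M. Lassonde. Sur le principe KKM. *C. R. Acad. Sci. Paris Sér. I Math.* 310:573–576, 1990.

[17] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *Proc. 57th FOCS*, 2016.

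[18] B. S. Rüffer, F. R. Wirth. Stability verification for monotone systems using homotopy algorithms. *Numer. Algorithms* 58:529–543, 2011. arXiv:1005.0741.

[19] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3:5–7, 1976.
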